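# THE MINIMAX RATE OF HAMMERSTEIN NONLINEARITY ESTIMATION UNDER BAND-LIMITED AND OTHER CORRELATED GAUSSIAN INPUTS

Claude

*Autonomous unpublished manuscript*

A bounded nonlinearity of a Hammerstein system with unknown stable dynamics is estimated up to gain and offset. The $d$-dimensional input is a stationary Gaussian process, possibly band-limited, with a known and sufficiently regular covariance and a spectral density positive near zero frequency. Suppose that the system works in continuous time without direct feedthrough, the input increments are of order $|t|^H$, and the nonlinearity has Hölder exponent $\nu$ at the estimation point. The minimax mean square error for a record of length $T$ in white Gaussian noise is then of order $T^{-2\nu/(2\nu+d+1/H)}$. This rate is attained by a one-pass wavelet algorithm with a delay line of length $O(\sqrt T)$. Matching bounds for discrete-time systems, uniform in the time step, describe the transition to the classical rate. In continuous time, linear algorithms that weight each output by a function of the simultaneous input alone are polynomially slower.

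**Keywords:** Hammerstein systems, band-limited inputs, on-line nonparametric identification, wavelet estimates, minimax rates.

## 1. Introduction

In this paper we determine how fast the nonlinearity of a Hammerstein system can be recovered when the input varies continuously in time.

The classical theory assumes an i.i.d. input. The regression of the output on the simultaneous input is then an affine image of the nonlinearity, and the dynamics only adds to the noise (Greblicki and Pawlak, 1986; 2008). Śliwiński (2010) used this fact to build an on-line wavelet algorithm which needs only the current measurement pair. Its squared error has the order $k^{-2\nu/(2\nu+1)}$ that is optimal in ordinary regression (Stone, 1980), regardless of the dynamic subsystem. One of the applications that motivate that work, however, has a very different input.

**Example 1.** An amplifier in an OFDM transmitter (Kang *et al.*, 1999) is driven by a signal close to a band-limited Gaussian process (Wei *et al.*, 2010). The nonlinearity spreads the spectrum, and the line or feedback receiver that follows passes only a part of it. This difficulty is well known for parametric amplifier models (Yu *et al.*, 2012). It raises the question of how much of an arbitrary characteristic can be seen through an unknown low-pass filter. ♦

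Several neighboring problems have been studied:

- Greblicki (2000) identified continuous-time Hammerstein systems nonparametrically, with a white input.
- Linton and Mammen (2008) allowed dependent inputs in discrete time with parametric dynamics. Their integral equation is well posed and the classical rate survives.
- Bosq (1998) treats continuous-time regression, and Quan and Lin (2022) one-pass regression, both without a dynamic subsystem.
- Müller *et al.* (2013) and Wang and Ruppert (2015) considered a response that is an integral of an unknown function along a random curve. They use independent curves, and the optimal rates of Wang and Ruppert concern prediction under an assumed decay of eigenvalues.

To the best of our knowledge, the optimal rate for the nonlinearity itself in the situation of Example 1 has not been established. Under the assumptions of Section 2 we obtain the following results.

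- *The exact rate.* In continuous time, the minimax mean square error for a scalar band-limited Gaussian input is of order $T^{-2\nu/(2\nu+2)}$, with no logarithmic gap. The classical rate is unattainable even if the dynamics is known. The result covers rougher and multivariate Gaussian inputs, and the lower bound covers non-Gaussian inputs with smooth bivariate densities.
- *No knowledge of the dynamics.* The rate is reached by a linear algorithm that uses the input covariance but never estimates the impulse response. Any fixed narrow band around zero frequency suffices.
- *The role of past measurements.* In continuous time the regression function no longer reproduces the nonlinearity. No linear algorithm confined to simultaneous pairs can reach the optimal rate.

Several ingredients are classical. Hermite expansions diagonalize nonlinear functions of Gaussian signals (Barrett and Lampard, 1955), and dividing cross-spectra by the spectra of the nonlinear terms is standard for polynomial models (Bendat, 1990). Estimating wavelet coefficients through dual functions is the wavelet–vaguelette idea of Donoho (1995).

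The main new step is a sharp variance bound for the resulting statistic. A band-limited process is determined by any piece of its trajectory, so strong mixing arguments do not apply. The chaos covariance inequality used by Breuer and Major (1983) and Arcones (1994) loses a power of the resolution when applied directly. We combine it with a product estimate (Lemma 2) that removes this loss for every bounded nonlinearity.

## 2. Problem statement

Time runs over $\mathbb R$, in which case we put $\Delta=0$, or over $\Delta\mathbb Z$, where $1/\Delta$ is a natural number. In the latter case every integral over time means $\Delta$ times the corresponding sum. The system is

$$y(t)=Y(t)+z(t),\qquad Y(t)=\int_{u\ge0}\lambda(u)\,m(x(t-u))\,du. \tag{1}$$

For $\Delta=1$ this is the usual discrete-time Hammerstein system. We observe $x(t)\in\mathbb R^d$ and $y(t)$ for $0\le t<T$, where $T\ge25$ is an integer. Fix $K>1$, $H\in(0,1]$ and $\omega_0\in(0,1]$, and assume the following.

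1. The nonlinearity $m$ is measurable and $|m|\le K$.

2. The impulse response is unknown and satisfies $\sum_{p\ge0}A_p\le K$, where $A_p=\sup_{p\le u<p+1}|\lambda(u)|$.

3. The coordinates of $x$ are independent, zero mean, stationary Gaussian processes with a common known covariance $\rho$, where $\rho(0)=1$. This function is defined on $\mathbb R$, is twice continuously differentiable for $|t|\ge1$, and satisfies
$$1-|\rho(t)|\ge K^{-1}\min\{|t|,1\}^{2H},\qquad 1-\rho(t)\le K|t|^{2H}, \tag{2a}$$
$$|\rho(t)|+|\rho'(t)|+|\rho''(t)|\le K/|t|\quad\text{for }|t|\ge1. \tag{2b}$$
The spectral density $S(\omega)=\int\rho(t)e^{-i\omega t}dt$ is bounded by $K$. On $[-\omega_0,\omega_0]$ it is $K$-Lipschitz and at least $1/K$.

4. The noise has zero mean, is independent of the input, and satisfies $E(\int v z\,dt)^2\le K\int v^2dt$ for every deterministic $v$.

Assumption 3 holds with $H=1$ for band-limited white noise, $\rho(t)=(\sin t)/t$. It also holds for $\rho(t)=\exp(-|t|^{2H})$, which is the Ornstein–Uhlenbeck covariance when $H=1/2$. In these examples $K$ does not depend on $\Delta$.

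Assumption 4 admits any noise with a bounded spectral density. By *standard white noise* we mean the Gaussian noise for which $\int vz\,dt$ has variance $\int v^2dt$. For $\Delta>0$ its samples are independent with variance $1/\Delta$, as when continuous-time white noise is averaged over each step.

As always with unknown dynamics, $m$ can be recovered only up to gain and offset. Our target is

$$\mu=\gamma\,[m-Em(x(0))],\qquad \gamma=\int\lambda(u)\Big(\frac{\sin(\omega_0u/2)}{\omega_0u/2}\Big)^2du. \tag{3}$$

The gain $\gamma$ is positive for a nonzero $\lambda\ge0$. It tends to the static gain $\int\lambda$ as $\omega_0\to0$, and the user is free to decrease $\omega_0$.

Let $f$ be the standard Gaussian density on $\mathbb R^d$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(f)$. For $v\in L^2(f)$, denote by $v_j$ its projection on the Hermite polynomials of total degree $j$. Mehler's formula reads

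$$E\,v(x(t))\,v'(x(s))=\sum_{j\ge0}\rho(t-s)^j\langle v_j,v'_j\rangle. \tag{4}$$

**Remark 1.** By (4), the regression of $Y(t)$ on $x(t)$ equals $\sum_j\kappa_jm_j$, where $\kappa_j=\int\lambda\rho^j$. If $\Delta=0$, then $\kappa_j\to0$. A bounded nonconstant $m$ has infinitely many nonzero components. Hence in continuous time this regression is never a nonzero multiple of $m$ plus a constant.

## 3. On-line algorithm

Put $a=1/(2H)$ and $r=\lceil a\rceil$. Let $\varphi$ be a compactly supported orthonormal scaling function of class $C^{2r}$ (Daubechies, 1992), taken as a tensor product if $d>1$. Write $\varphi_{Mn}(u)=2^{Md/2}\varphi(2^Mu-n)$ for $M\ge0$ and $n\in\mathbb Z^d$.

Let $B(\omega)=(2\pi/\omega_0)(1-|\omega|/\omega_0)_+$ and, for $j\ge1$,

$$S_j(\omega)=\int\rho(t)^je^{-i\omega t}dt,\qquad b_j(s)=\frac1{2\pi}\int_{-\omega_0}^{\omega_0}\frac{B(\omega)}{S_j(\omega)}e^{i\omega s}d\omega. \tag{5}$$

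The denominators are positive by Lemma 1 in the Appendix. With a compactly supported $g\in C^{2r}$ we associate the functions

$$w_s=\sum_{j\ge1}b_j(s)\,g_j. \tag{6}$$

The filters $b_j$ give every Hermite component the same cross-spectrum $B$. The unknown dynamics therefore multiplies all components by the same number $\gamma$, and

$$E\Big[Y(t)\int w_s(x(t-s))\,ds\Big]=\langle\mu,g\rangle. \tag{7}$$

This identity, verified in the Appendix, replaces the regression identity of the i.i.d. theory. For $g=\varphi_{Mn}/f$, its right-hand side is the expansion coefficient $\int\mu\varphi_{Mn}$.

The algorithm has two subroutines.

The *first subroutine* estimates the coefficients. Let $w^{Mn}_s$ be given by (6) with $g=\varphi_{Mn}/f$, and put $L=\lceil\sqrt T\,\rceil$ and $J=[L,T-L)$. Then

$$\hat\alpha_{Mn}=\frac1{|J|}\int_J y(t)\int_{|s|\le L}w^{Mn}_s(x(t-s))\,ds\,dt. \tag{8}$$

The *second subroutine* evaluates the estimate at any requested point $\xi$:

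$$\hat\mu_M(\xi)=\sum_n\hat\alpha_{Mn}\varphi_{Mn}(\xi). \tag{9}$$

**Remark 2.** The functions $w_s^{Mn}$ do not depend on the data. Formula (8) is a running average, computed in one pass with a delay line of length $2L$. A bounded region of interest requires $O(2^{Md})$ coefficients. If $T$ is not known in advance, one can restart at times $2^q$ and use the last completed segment. This changes only the constants in the rates below.

### 3.1. Algorithm properties

Let $\mu_M(\xi)=\sum_n\varphi_{Mn}(\xi)\int\mu\varphi_{Mn}$ be the wavelet approximation of $\mu$, and put

$$\tau(h)=h^{1/H}+\Delta.$$

Up to constants, this is the time the input needs to move a distance $h$. The positive constants $C$ and $c$ may depend on $K,H,d,\omega_0,\nu,\xi$ and $\varphi$. They do not depend on $T$, $M$ or $\Delta$, or on the particular system.

**Theorem 1.** *Let Assumptions 1–4 hold and let $h=2^{-M}$. Then*

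$$E[\hat\mu_M(\xi)-\mu_M(\xi)]^2\le\frac{C}{T\,h^d\,\tau(h)}. \tag{10}$$

*In particular, if $h\to0$ and $Th^d\tau(h)\to\infty$, the estimate converges to $\mu$ in mean square at every continuity point of $m$.*

For $\nu>0$, let $\mathcal M_\nu$ be the set of functions $m$ satisfying Assumption 1 for which some polynomial $P$ of degree less than $\nu$ gives $|m(u)-P(u)|\le K|u-\xi|^\nu$ whenever $|u-\xi|\le1$. Jumps away from $\xi$ are allowed. Define

$$h_T=\min\big\{T^{-1/(2\nu+d+1/H)},\ (\Delta T)^{-1/(2\nu+d)}\big\}, \tag{11}$$

where the second term is omitted if $\Delta=0$.

**Theorem 2.** *Let Assumptions 1–4 hold, and let the translates of $\varphi$ reproduce polynomials of degree less than $\nu$. If $h_T/2<2^{-M}\le h_T$, then*

$$\sup_{m\in\mathcal M_\nu}E[\hat\mu_M(\xi)-\mu(\xi)]^2\le C\,h_T^{2\nu}. \tag{12}$$

The next theorem shows that this rate cannot be improved. It does not require a Gaussian input.

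**Theorem 3.** *Let Assumption 2 hold, and let $z$ be standard white noise independent of the input. Let the input be stationary, with a marginal density bounded by $K$. Suppose that for some integer $\ell\ge1$ with $H(\ell+d)>1$, and for all $t\ne0$, the pair $(x(0),x(t))$ has a density $p_t(u,v)$ whose partial derivatives of order $\ell$ in $v$ are continuous and satisfy*

$$|\partial_v^{\ell}p_t(u,v)|\le K\min\{|t|,1\}^{-H(\ell+d)}. \tag{13}$$

*Then every estimate $\tilde\mu$, even one that knows $\lambda$ and the entire input trajectory, satisfies*

$$\sup_{m\in\mathcal M_\nu}E[\tilde\mu-\mu(\xi)]^2\ge c\,\gamma^2h_T^{2\nu},$$

*where $c$ may also depend on $\ell$. The inputs of Assumption 3 satisfy (13) for every $\ell$, after enlarging $K$.*

Thus, for the inputs of Assumption 3, standard white noise and $\gamma\neq0$, the minimax risk is of the exact order $h_T^{2\nu}$, whether or not the dynamics is known.

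The last theorem concerns the linear algorithms that combine each output with the simultaneous input only,

$$\tilde\mu=v_*+\int_{0\le t<T} v_t(x(t))\,y(t)\,dt,\qquad\int\|v_t\|^2dt<\infty. \tag{14}$$

The number $v_*$ and the functions $v_t$ are deterministic and may depend on $\lambda$, $T$ and $\xi$. The estimate of Śliwiński (2010), with its denominator replaced by the known input density, has this form for every threshold sequence.

**Theorem 4.** *Let Assumptions 2–4 hold with standard white noise. Every estimate of the form (14) satisfies*

$$\sup_{m\in\mathcal M_\nu}E[\tilde\mu-\mu(\xi)]^2\ge c\,\gamma^2\bar h_T^{2\nu},\qquad
\bar h_T=\min\big\{T^{-1/(2\nu+d+2/H)},(\Delta^2T)^{-1/(2\nu+d)}\big\}.$$

If $\nu$ is unknown, ordinary hard thresholding can be used. Put $V_M=2^{Md}/(T\tau(2^{-M}))$ and $D_M=\hat\mu_{M+1}(\xi)-\hat\mu_M(\xi)$, and let

$$\hat\mu^*(\xi)=\hat\mu_0(\xi)+\sum_{0\le M<\log_2T}D_M\,\mathbf 1\big\{|D_M|>4\sqrt{V_{M+1}}\log T\big\}.$$

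**Corollary 1.** *Let Assumptions 1–4 hold, let $\varphi$ be as in Theorem 2, and let $m\in\mathcal M_\nu$. With probability at least $1-C/\log T$,*

$$|\hat\mu^*(\xi)-\mu(\xi)|\le C\,h_{T/\log^2T}^{\,\nu}.$$

*Proofs.* See the Appendix. ■

The theorems have the following consequences.

- **Oversampling.** For fixed $\Delta>0$ the classical exponent eventually returns. By (11), this happens only when $T$ exceeds $\Delta^{-1-H(2\nu+d)}$. Shorter records obey the continuous-time rate.
- **Bandwidth.** The exponent does not depend on $\omega_0$. A low-pass filter at the output can be absorbed into $\lambda$ and $z$, and affects only $\gamma$ and the constants.
- **Roughness of the input.** In continuous time a smaller $H$ gives a slower rate. The fine details of $m$ are then moved to higher frequencies, which the dynamics removes.

**Remark 3.** The output need not be recorded continuously. Let $\Delta=0$ and let (2b) hold with $K/t^2$ on the right. Suppose that the input is recorded, but $Y$ is measured only at integer times, with zero mean uncorrelated errors of variance at most $K$, independent of the input. Theorems 1 and 2 remain true if the integral over $t$ in (8) is replaced by a sum. Theorem 3 remains true for independent $N(0,1)$ errors. The changes in the proofs are given at the end of the Appendix.

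### 3.2. Analytical illustration

Take $\Delta=0$ and $\rho(t)=(\sin t)/t$. Then $S_j/(2\pi)$ is the density of a sum of $j$ uniform variables on $[-1,1]$, so $S_j(\omega)\sim\sqrt{6\pi/j}$ for fixed $\omega$. Formula (6) therefore amplifies the component of degree $j$ by a factor of order $\sqrt j$, which is its spatial frequency.

The same amplification occurs in the ramp filter of tomography. The analogy is natural, since (1) consists of weighted integrals of $m$ along a smooth curve. For $d=2$, the case of in-phase and quadrature signals, our exponent $2\nu/(2\nu+3)$ is that of the planar Radon transform (Korostelev and Tsybakov, 1993).

The factor $\tau(h)=h$ has a simple informal explanation when $d=1$. A detail of width $h$, crossed with velocity $v$, produces frequencies of order $|v|/h$. These pass through the dynamics only if $|v|$ is at most of order $h$. The detail is thus visible only near the turning points of the input, during a fraction of the time of order $h$.

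## 4. Final remarks

For the Gaussian inputs considered here, the optimal resolution solves $Th^{2\nu+d}\tau(h)\asymp1$. The i.i.d. theory corresponds to $\tau(h)\asymp1$. Table 1 collects the resulting exponents.

**Table 1.** Exponent $\beta$ in the mean square error $T^{-\beta}$ for $d=1$.

| Input | Minimax exponent | Upper limit for algorithms (14) |
|---|---|---|
| Discrete time, $\Delta=1$ | $2\nu/(2\nu+1)$ | $2\nu/(2\nu+1)$ |
| Band-limited, $\Delta=0$ | $2\nu/(2\nu+2)$ | $2\nu/(2\nu+3)$ |
| Ornstein–Uhlenbeck, $\Delta=0$ | $2\nu/(2\nu+3)$ | $2\nu/(2\nu+5)$ |

The results have several limitations. The upper bounds require a Gaussian input with known covariance. Only rates are determined, and no sharp constants. Theorem 4 concerns only the linear class (14). Finally, the functions (6) are not compactly supported in general, so a new measurement updates all stored coefficients.

## Appendix

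## Proofs of Theorems

We first bound the filters, then the bias and the variance of the estimate, and finally prove the lower bounds.

Let $N=-\nabla^2+u\cdot\nabla$ be the Hermite operator, so that $Nv_j=jv_j$. Put

$$\tau_j=j^{-a}+\Delta,\qquad |v|_\tau^2=\sum_{j\ge1}\tau_j\|v_j\|^2.$$

Since $\tau(h)=h^{2a}+\Delta$ and $a\le 2r$, for every $h>0$ we have

$$\tau(h)/\tau_j\le\max\{1,(jh^2)^a\}\le\max\{1,(jh^2)^{2r}\}. \tag{15}$$

For a random variable $Z$, we write $\|Z\|_2=(EZ^2)^{1/2}$.

### Filters

**Lemma 1.** *For all $j\ge1$ we have $S_j\le C\tau_j$ everywhere, $S_j\ge c\tau_j$ on $[-\omega_0,\omega_0]$, and*

$$\int(1+s^2)\,b_j(s)^2ds\le C\tau_j^{-2}. \tag{16}$$

*Proof.* By (2a) and (2b), for $j\ge2$,

$$|\rho(t)|^j\le e^{-j|t|^{2H}/K}\quad(|t|\le1),\qquad |\rho(t)|^j\le(1-1/K)^{j-2}K^2t^{-2}\quad(|t|>1).$$

Integration gives $S_j\le\int|\rho|^j\le C\tau_j$. In discrete time the term $t=0$ contributes $\Delta$, and the remaining terms with $|t|\le1$ are bounded by the corresponding integral. For $j=1$ the bound is assumed.

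Choose $t_0\le1$ with $Kt_0^{2H}=1/2$. If $|t|\le t_0$ and $|\omega|\le\omega_0$, then

$$\rho(t)^j\cos\omega t\ge\tfrac12e^{-2Kj|t|^{2H}}.$$

The set $|t|\le t_0j^{-a}$ has measure at least $c\tau_j$, so the times $|t|\le t_0$ contribute at least $c\tau_j$ to $S_j(\omega)$. The other times contribute at most $Ce^{-cj}$ in modulus. This proves the lower bound for $j$ larger than a constant.

For the remaining $j$, use $S_{j+1}=(2\pi)^{-1}S_j*S$, with a periodic convolution when $\Delta>0$. Both factors are nonnegative, so the minima over $[-\omega_0,\omega_0]$ satisfy $\min S_{j+1}\ge\omega_0(2\pi K)^{-1}\min S_j$. Induction completes the lower bound.

For $j\ge2$, Parseval's identity gives, with the frequency integral taken over one period if $\Delta>0$,

$$\int|S_j'|^2d\omega=2\pi\int t^2\rho(t)^{2j}dt\le Cj^{-2a}\le C\tau_j^2.$$

Here we used $t^2e^{-j|t|^{2H}/K}\le Cj^{-2a}$ for $|t|\le1$, and $\rho^{2j}\le(1-1/K)^{2j-4}K^4t^{-4}$ for $|t|>1$. For $j=1$, the derivative is bounded on $[-\omega_0,\omega_0]$ by assumption. Hence $B/S_j$ and its derivative have $L^2$ norms at most $C/\tau_j$. Parseval's identity now yields (16). ■

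Let $v_s\in L^2(f)$ be a family of functions with zero mean. By (4), distinct orthonormal Hermite polynomials of $x(t)$ form uncorrelated processes, and one of degree $j$ has spectral density $S_j$. Expanding $v_s$ and applying Lemma 1, we get

$$E\Big(\int v_s(x(t-s))\,ds\Big)^2\le C\int|v_s|_\tau^2\,ds. \tag{17}$$

From now on, let $h=2^{-M}$ and $g=\sum_n\varphi_{Mn}(\xi)\varphi_{Mn}/f$. Define $w_s$ by (6) for $|s|\le L$, and put $w_s=0$ otherwise. By linearity,

$$\hat\mu_M(\xi)=\frac1{|J|}\int_Jy(t)W(t)\,dt,\qquad W(t)=\int w_s(x(t-s))\,ds.$$

Note that $|J|\ge T/2$ and $\langle\mu,g\rangle=\mu_M(\xi)$.

The function $g$ is supported within distance $Ch$ of $\xi$, and its derivatives of order $k\le2r$ are bounded by $Ch^{-d-k}$. Therefore $\|g\|\le Ch^{-d/2}$ and $\|N^rg\|\le Ch^{-d/2-2r}$. Since $|b_j(s)|\le C/\tau_j\le Cj^r$, the series (6) converges in $L^2(f)$ uniformly in $s$, which justifies the interchanges of sums and integrals below. By (15) and (16),

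$$Q^2:=\int(1+s^2)|w_s|_\tau^2\,ds\le C\sum_{j\ge1}\frac{\|g_j\|^2}{\tau_j}\le C\,\frac{\|g\|^2+h^{4r}\|N^rg\|^2}{\tau(h)}\le\frac{C}{h^d\tau(h)}. \tag{18}$$

### Bias error

By (4),

$$E\hat\mu_M(\xi)=\sum_{j\ge1}\langle m_j,g_j\rangle\int_{|s|\le L}b_j(s)(\lambda*\rho^j)(s)\,ds.$$

Let $\Lambda$ be the Fourier transform of $\lambda$. Taken over all $s$, the integral equals

$$\frac1{2\pi}\int\frac{B}{S_j}\,\Lambda S_j\,d\omega=\frac1{2\pi}\int B\Lambda\,d\omega=\gamma.$$

By (16), the $L^2$ norm of $b_j$ on $|s|>L$ is at most $C/(L\tau_j)$. The $L^2$ norm of $\lambda*\rho^j$ is at most $(\int\lambda^2)^{1/2}\sup S_j\le C\tau_j$. The omitted part of the integral is thus at most $C/L$, uniformly in $j$. Since $\gamma\sum_{j\ge1}\langle m_j,g_j\rangle=\langle\mu,g\rangle$, we obtain

$$[E\hat\mu_M(\xi)-\mu_M(\xi)]^2\le C\|g\|^2/L^2\le C/(Th^d). \tag{19}$$

Letting $L\to\infty$ in the same computation proves (7).

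### Variance

Conditioning on the input and using Assumption 4 and (17), we find

$$E\Big(\frac1{|J|}\int_JzW\,dt\Big)^2\le CQ^2/T. \tag{20}$$

It remains to prove the same bound for the variance of the term containing $Y$.

A square integrable functional $Z$ of the input has an orthogonal decomposition $Z=\sum_kZ^{(k)}$ into Wiener chaoses (Janson, 1997). If $Z$ depends on finitely many Gaussian variables, this is its Hermite expansion grouped by total degree. Define the contraction

$$\mathcal PZ=\sum_k2^{-k}Z^{(k)}.$$

**Lemma 2.** *Let $w\in L^2(f)$ have zero mean, and let $Z=m(x(t_1))\,w(x(t_2))$. Then*

$$\|\mathcal PZ\|_2\le C\,\big(\min\{|t_1-t_2|,1\}+\Delta\big)^{-1/2}\,|w|_\tau.$$

*Proof.* If $t_1=t_2$, the claim is void for $\Delta=0$. For $\Delta>0$ it follows from $\|Z\|_2\le K\|w\|\le K\Delta^{-1/2}|w|_\tau$.

Otherwise, put $\varrho=\rho(t_1-t_2)$ and $\sigma=\sqrt{1-\varrho^2}$. Write $x(t_1)=X$ and $x(t_2)=\varrho X+\sigma U$, with independent standard Gaussian vectors $X$ and $U$. Consider the operator

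$$\mathcal A=-\nabla_U^2+\sigma(\varrho X+\sigma U)\cdot\nabla_U.$$

It acts on functions of $x(t_2)$ as $\sigma^2N$. It contains no derivatives in $X$, so it commutes with multiplication by $m(X)$. For polynomials $m$ and $v$ this gives

$$\mathcal P\big[m(X)\,(N^rv)(x(t_2))\big]=\sigma^{-2r}\,\mathcal P\mathcal A^r\big[m(X)\,v(x(t_2))\big]. \tag{21}$$

Differentiation and multiplication by a coordinate map the chaos of order $k$ into those of orders $k\pm1$, with norm at most $C\sqrt{k+1}$. Hence $\mathcal A^r$ maps it into the orders between $k-2r$ and $k+2r$, with norm at most $C(k+1)^r$. As $\sum_k2^{-k}(k+1)^r<\infty$, the operator $\mathcal P\mathcal A^r$ extends to $L^2$ with norm at most $C$, uniformly in $\varrho$.

Polynomials are dense in $L^4(f)$, so (21) extends to bounded $m$. The norm of its left-hand side is then at most $CK\sigma^{-2r}\|v\|$. By truncating the Hermite series, this bound extends to all $v$ with $N^rv\in L^2(f)$.

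Split $w$ into its components of degrees $j\le\sigma^{-2}$ and $j>\sigma^{-2}$. For the first part, use $|m|\le K$ and the contractivity of $\mathcal P$. Write the second part as $N^rv$ and use the bound just proved. With (15), we obtain

$$\|\mathcal PZ\|_2^2\le C\sum_{j\ge1}\min\{1,(j\sigma^2)^{-2r}\}\|w_j\|^2\le C\,|w|_\tau^2/\tau(\sigma).$$

By (2a), $\sigma^2\ge K^{-1}\min\{|t_1-t_2|,1\}^{2H}$, and the lemma follows. ■

Let $\mathcal V(t_1,t_2)$ be the linear span of the coordinates of $x(t_1)$ and $x(t_2)$.

**Lemma 3.**

*(i) If $\zeta\in\mathcal V(t_1,t_2)$ and $\zeta(t)$ is its shift by time $t$, then $\|\int_J\zeta(t)dt\|_2\le C\sqrt T\,\|\zeta\|_2$.*

*(ii) If $|t_i-t'_k|\ge D\ge3$ for all $i,k\in\{1,2\}$, then every correlation between elements of $\mathcal V(t_1,t_2)$ and $\mathcal V(t_1',t_2')$ is at most $C/D$ in modulus.*

*Proof.* For $t_1\ne t_2$, let $\varrho$ and $\sigma$ be as above. An orthonormal basis of $\mathcal V(t_1,t_2)$ consists of the coordinates of $x(t_2)$ and of

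$$\frac{x(t_1)-x(t_2)}{\sigma}+\frac{1-\varrho}{\sigma}\,x(t_2).$$

By (2a), $(1-\varrho)/\sigma\le C$ and $\sigma\ge c\min\{|t_1-t_2|,1\}$. Every unit vector of the space is therefore a combination, with coefficients bounded by $C$, of the coordinates of $x(t_1)$, of $x(t_2)$ and, when $0<|t_1-t_2|<1$, of the difference quotient $[x(t_1)-x(t_2)]/(t_1-t_2)$. For $t_1=t_2$ this is immediate.

The integral over $J$ of a shifted coordinate of $x$ has variance at most $KT$, because $S\le K$. The integral of a difference quotient telescopes to two averages of $x$, so each of its coordinates has variance at most $4$. This proves (i).

In (ii), the covariances of the listed variables are, up to sign, values or averages of $\rho$, $\rho'$ or $\rho''$ at lags of modulus at least $D-2\ge\max\{1,D/3\}$. The claim follows from (2b). ■

We also use a standard inequality (Arcones, 1994; Janson, 1997). If $Z$ and $\tilde Z$ are functions of two finite-dimensional, jointly Gaussian spaces whose mutual correlations are at most $\theta$, then

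$$|EZ^{(k)}\tilde Z^{(k)}|\le\theta^k\|Z^{(k)}\|_2\|\tilde Z^{(k)}\|_2.$$

This is Mehler's formula written in the canonical bases of the two spaces. For $\theta\le1/4$, the Cauchy–Schwarz inequality then gives

$$\sum_{k\ge k_0}|EZ^{(k)}\tilde Z^{(k)}|\le(4\theta)^{k_0}\|\mathcal PZ\|_2\|\mathcal P\tilde Z\|_2. \tag{22}$$

We now decompose the product $YW$. For integers $p\ge0$ and $q$, let $I_p=[p,p+1)$ and

$$Z_{u,s}(t)=m(x(t-u))\,w_s(x(t-s)),\qquad G_{pq}(t)=\int_{I_q}\int_{I_p}\lambda(u)Z_{u,s}(t)\,du\,ds,$$

so that $YW=\sum_{p,q}G_{pq}$. Put $Q_q^2=\int_{I_q}|w_s|_\tau^2ds$. The definition of $Q$ and the Cauchy–Schwarz inequality give $\sum_qQ_q\le CQ$.

Fix $p$ and $q$, and write $G=G_{pq}$. This stationary process is the product of a factor bounded by $KA_p$ and the integral $\int_{I_q}w_s(x(t-s))ds$. By (17),

$$\|G(t)\|_2\le CA_pQ_q. \tag{23}$$

The function $(\min\{|u-s|,1\}+\Delta)^{-1/2}$ has a uniformly bounded integral over $u\in I_p$. Lemma 2 therefore gives

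$$\int_{I_q}\int_{I_p}|\lambda(u)|\,\|\mathcal PZ_{u,s}(0)\|_2\,du\,ds\le CA_pQ_q. \tag{24}$$

*First chaos.* We have $Z^{(1)}_{u,s}(0)\in\mathcal V(-u,-s)$, and its norm is at most $2\|\mathcal PZ_{u,s}(0)\|_2$. Lemma 3(i), Minkowski's inequality and (24) yield

$$\Big\|\int_JG^{(1)}(t)\,dt\Big\|_2\le C\sqrt T\,A_pQ_q.$$

*Higher chaoses.* Let $\Gamma(t)$ be the covariance function of $\sum_{k\ge2}G^{(k)}$, and let $D(t)$ be the distance from $t$ to the set $\{0,p-q,q-p\}$. By (23), $|\Gamma(t)|\le CA_p^2Q_q^2$ for all $t$.

Every time instant entering $G(0)$ is at distance at least $D(t)-1$ from every instant entering $G(t)$. If $D(t)$ exceeds a suitable constant, Lemma 3(ii) allows us to apply (22) to $Z_{u,s}(0)$ and $Z_{u',s'}(t)$, with $k_0=2$ and $\theta=C/D(t)$. Integrating and using (24), we get $|\Gamma(t)|\le CA_p^2Q_q^2D(t)^{-2}$. Hence

$$\int|\Gamma(t)|\,dt\le CA_p^2Q_q^2\int\frac{dt}{1+D(t)^2}\le CA_p^2Q_q^2.$$

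The two cases together show that $\operatorname{var}\int_JG_{pq}\,dt\le CTA_p^2Q_q^2$. Summing the standard deviations over $p$ and $q$, we conclude that

$$\operatorname{var}\Big(\frac1{|J|}\int_JYW\,dt\Big)\le\frac CT\Big(\sum_pA_p\Big)^2\Big(\sum_qQ_q\Big)^2\le\frac{CQ^2}{T}. \tag{25}$$

### Mean square error

Since $\tau(h)\le2$, the bounds (18)–(20) and (25) give (10).

The kernel $\sum_n\varphi_{Mn}(\xi)\varphi_{Mn}(\cdot)$ has integral one, a bounded $L^1$ norm, and support within distance $Ch$ of $\xi$. Hence $\mu_M(\xi)\to\mu(\xi)$ at continuity points, which completes the proof of Theorem 1.

Under the assumptions of Theorem 2, the kernel reproduces the polynomial in the definition of $\mathcal M_\nu$. As $|\gamma|\le K$, this gives

$$|\mu_M(\xi)-\mu(\xi)|\le Ch^\nu. \tag{26}$$

By (11), $1\le Th_T^{2\nu+d}\tau(h_T)\le2$. Combining this with (10) and (26) proves Theorem 2. ■

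To prove Corollary 1, apply Markov's inequality to (10) at every scale $M\le\lceil\log_2T\rceil$. With probability at least $1-C/\log T$, all these scales satisfy $|\hat\mu_M(\xi)-\mu_M(\xi)|\le\sqrt{V_M}\log T$.

On this event, $D_M$ differs from $d_M=\mu_{M+1}(\xi)-\mu_M(\xi)$ by at most $\eta_M=2\sqrt{V_{M+1}}\log T$. After thresholding at $2\eta_M$, its error is at most $3\min\{\eta_M,|d_M|\}$. The numbers $\eta_M$ grow geometrically, and $|d_M|\le C2^{-M\nu}$ by (26). Splitting the sum at $2^{-M}\asymp h_{T/\log^2T}$ gives the stated bound. The error of $\hat\mu_0(\xi)$ as an estimate of $\mu_0(\xi)$, and the final approximation error $CT^{-\nu}$, are within the same bound. ■

### Lower bounds

Fix a smooth function $\psi$ supported in the unit ball, with $\psi(0)=1$ and all moments of order less than $\ell$ equal to zero. For $h\le1$, put

$$\delta(u)=c_1h^\nu\psi((u-\xi)/h).$$

Its derivatives of order $k$ are $O(c_1h^{\nu-k})$, so $\delta\in\mathcal M_\nu$ when $c_1$ is small. Moreover, $|E\delta(x(0))|\le Cc_1h^{\nu+d}$. For $h$ below a constant, the values of $\mu(\xi)$ under $m=0$ and under $m=\delta$ therefore differ by at least $|\gamma|c_1h^\nu/2$.

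Let $\sigma_t=\min\{|t|,1\}^H$ and $R(t)=E\delta(x(0))\delta(x(t))$. The Cauchy–Schwarz inequality gives $|R(t)|\le Cc_1^2h^{2\nu+d}$. Alternatively, expand $p_t(u,\cdot)$ about $\xi$. The Taylor polynomial of degree $\ell-1$ is orthogonal to $\delta$, and (13) bounds the remainder. The two estimates give

$$|R(t)|\le Cc_1^2h^{2\nu+d}\min\{1,(h/\sigma_t)^{\ell+d}\}. \tag{27}$$

Since $\lambda$ is bounded and integrable, for every fixed $\vartheta>1/H$,

$$\sup_u\int|\lambda(u')|\min\{1,(h/\sigma_{u-u'})^{\vartheta}\}\,du'\le C\int_{|t|\le1}\min\{1,h^\vartheta|t|^{-H\vartheta}\}\,dt+Ch^\vartheta\le C\tau(h). \tag{28}$$

*Proof of Theorem 3.* The law of the input is the same under $m=0$ and $m=\delta$. Given the input, the outputs differ by a shift of standard white noise. By (27) and (28), the Kullback–Leibler divergence between the two laws of the data is

$$\frac T2\iint\lambda(u)\lambda(u')R(u-u')\,du\,du'\le Cc_1^2\,Th^{2\nu+d}\tau(h).$$

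Take $h=c_2h_T$ with $c_2$ small. The divergence is then at most one, while the two target values differ by at least $c|\gamma|h_T^\nu$. Whenever two laws have divergence at most one, the larger of the two mean square errors of any estimate is at least an absolute constant times the squared separation of the targets (Tsybakov, 2009, Chapter 2). This proves the lower bound.

Under Assumption 3,

$$p_t(u,v)=f(u)\,\sigma^{-d}f\big((v-\rho(t)u)/\sigma\big),\qquad \sigma^2=1-\rho(t)^2\ge\sigma_t^2/K.$$

Its derivatives of order $\ell$ in $v$ are bounded by $C\sigma_t^{-\ell-d}$, so (13) holds for every $\ell$. ■

*Proof of Theorem 4.* Choose $\ell$ with $H(\ell+d)>2$. Under $m=\delta$, the regression of $Y(t)$ on $x(t)$ is

$$F=\int\lambda(u)\sum_j\rho(u)^j\delta_j\,du.$$

By Mehler's formula, $\|\sum_j\rho(u)^j\delta_j\|^2=E\delta(X)\delta(X')$, where $X$ and $X'$ are standard Gaussian vectors with coordinatewise correlation $\rho(u)^2$. The conditional variance for this pair is $1-\rho(u)^4\ge1-\rho(u)^2$, so the bound (27) applies to it as well. Minkowski's inequality and (28), with $\vartheta=(\ell+d)/2$, give

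$$\|F\|\le Cc_1h^{\nu+d/2}\tau(h).$$

Since $T\bar h_T^{2\nu+d}\tau(\bar h_T)^2\le4$, taking $h=c_2\bar h_T$ with $c_2$ small ensures $T\|F\|^2\le1$.

Let $\varepsilon^2$ be the larger of the risks of the estimate (14) under $m=0$ and $m=\delta$. The noise alone contributes $\int\|v_t\|^2dt$ to its variance, so $\int\|v_t\|^2dt\le\varepsilon^2$. The expectations of the estimate under the two hypotheses differ by

$$\Big|\int_{0\le t<T}\langle v_t,F\rangle\,dt\Big|\le\sqrt T\,\|F\|\,\varepsilon\le\varepsilon.$$

Each expectation is within $\varepsilon$ of its own target. Hence $|\gamma|c_1h^\nu/2\le3\varepsilon$, which proves the theorem. ■

*Proof of Remark 3.* The bias is unchanged, and (20) holds for the sum because the errors are uncorrelated. Under the stronger decay condition, Lemma 3(ii) gives correlations at most $C/D^2$. We may then use (22) with $k_0=1$, without separating the first chaos. It follows that

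$$|\operatorname{cov}(G(0),G(t))|\le \frac{CA_p^2Q_q^2}{1+D(t)^2}.$$

Summing over integer $t$ gives (25). In the lower bound, the divergence for $T$ samples with independent $N(0,1)$ errors is again $(T/2)EY(0)^2$, so the proof of Theorem 3 applies as written. ■
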